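# A Self-Stabilizing Account of Independence Judgment: Finite Automata Recover in Diameter Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that judges relevance by spreading activation must also withdraw that activation when its grounds are gone. This is hard, because a cycle of units can keep one another active. We give a single deterministic finite automaton that overcomes the difficulty on every network. Its copies are anonymous, work in synchronous rounds, know nothing about the network, and see only the set of their neighbors' states. Starting from an arbitrary configuration of a connected graph of diameter $D$ with at most one root, they decide in $O(D)$ rounds whether the root exists. If it does, they also build its breadth-first layering. This time is optimal up to a constant factor on every graph, even among algorithms with unbounded memory. The best previous algorithm with constant memory per node has an exponential time bound and assumes that the root exists. As a consequence, $d$-separation can be decided by finite-state units that recover in linear time from the corruption of all their states.

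## 1 Introduction

Your lawn is wet, so whether it rained bears on whether the sprinkler ran. Now suppose you realize that you never saw the lawn. The connection should disappear. How would a network of simple units, having found it, let it go?

Nobandegani and Psaromiligkos (2018) model independence judgment by a distributed algorithm, $\mathcal D^\ast$, which decides $d$-separation (Pearl, 1988) by spreading three colors through a Bayes net. They single out its reliance on faultless communication as perhaps its main weakness, and ask for versions more robust to neural noise. Indeed, $\mathcal D^\ast$ never retracts a green or red mark. One false message can therefore cause a permanent false verdict, and the network must be wiped between queries.

A strong remedy is *self-stabilization* (Dijkstra, 1974): whatever states the units are left in, they return to the right answer on their own. The obstacle is circular support, in which each unit on a cycle is active because the previous one is. The usual defense is to store the distance to the source of activation, which takes memory that grows with the network. It is not evident that a fixed finite automaton can tell a cycle from a long path with a real source at its far end.

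We show that it can, and that it needs only a constant multiple of the time a signal takes to cross the network. In our algorithm, $\mathcal F$, the source emits the paperfolding sequence, which never repeats. Circular support would force the signal to repeat, and local checks expose the repetition. The source cannot compute this sequence alone, so it reads the terms it needs from the echo of its own earlier output.

Proposition 1 is the main result. Proposition 2 applies it to $d$-separation, and Proposition 3 gives lower bounds. All proofs are in Appendix A.

## 2 Preliminaries and Notations

Let $G$ be a DAG, and let $\mathbf A,\mathbf B,\mathbf C$ be disjoint sets of its nodes. The *pruned graph* $G'$ of this query is obtained by keeping $\mathbf A\cup\mathbf B\cup\mathbf C$ and their ancestors, deleting all edges that leave $\mathbf C$, and ignoring directions. We use one known result (Darwiche, 2009, Theorem 4.1): $\mathbf C$ $d$-separates $\mathbf A$ from $\mathbf B$ in $G$ if and only if no component of $G'$ meets both $\mathbf A$ and $\mathbf B$.

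Every node has a read-only input and a state from a finite set $Q$. In each round, all nodes apply the same deterministic rule:

$$q_v(t)=\Phi\big(\text{input}_v,\ q_v(t-1),\ \{q_u(t-1):u\text{ adjacent to }v\}\big).$$

Neither $Q$ nor $\Phi$ depends on the graph. A node cannot count its neighbors or address one of them, and its output is a function of its state. This is a synchronous, deterministic form of the stone age model (Emek & Wattenhofer, 2013). In a DAG, a node sees two sets of states, one for its parents and one for its children.

**Def. 1. (Stabilization)** An algorithm *stabilizes within $T$ rounds* if, for every assignment of states at time $0$, all outputs are correct at all times $t\ge T$.

**Def. 2. (Root Detection)** The network is a finite connected graph, and the input marks at most one node as the *root*. Every node must output *lit* if there is a root and *dark* otherwise. We write $D$ for the diameter and $e$ for the largest distance from the root.

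For $n\ge1$, let $\nu(n)$ be the exponent of $2$ in $n$, and put

$$f(n)=n/2^{\nu(n)}\bmod 4 .$$

The sequence $f=1,1,3,1,1,3,3,1,\dots$ is the *paperfolding sequence* (Davis & Knuth, 1970). It satisfies $f(32n)=f(n)$. If $32\nmid n$, then $f(n)$ is determined by $n\bmod 64$.

The next definition describes the checks that $\mathcal F$ performs.

**Def. 3. (Sheet)** A *sheet* is a rectangle of integer points $(x,y)$, called *crossings*, with the following data. Column $x$ has a label $\alpha(x)\in\{1,3\}$, and row $y$ has a label $\beta(y)\in\{1,3\}$. At each crossing the row may *tick*, the column may *tick*, and there are counters $r,c\in\mathbb Z_4$.

Within the rectangle, $r(x,y)-r(x-1,y)$ is $1$ if the row ticks at $(x,y)$ and $0$ otherwise. Likewise, $c(x,y)-c(x,y-1)$ is $1$ if the column ticks at $(x,y)$ and $0$ otherwise. Every crossing satisfies the following conditions, with arithmetic in $\mathbb Z_4$.

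- **(S1)** If both tick, then $r=\alpha$ and $c=\beta$.
- **(S2)** If only the row ticks, then $r$ is even, and $r=2$ implies $\beta=2c+1$. If only the column ticks, then $c$ is even, and $c=2$ implies $\alpha=2r+1$.
- **(S3)** If $y$ is odd, the row ticks. If $x$ is odd, the column ticks.

## 3 The Paperfolding Algorithm $\mathcal F$

Each node runs two copies of the rules below, called *layers*. The layers interact only at the root, in Step (iv). In each layer a node is *idle*, *live*, or *dying*. A live node holds:

- an *age*, which is $0$ at birth and increases by one each round until it reaches $6$;
- a *rank* in $\mathbb Z_4$ and a column label $\alpha\in\{1,3\}$, both fixed at birth;
- a column counter $c\in\mathbb Z_4$;
- a *record* $(\beta,p,r,w)$, consisting of a row label, a parity bit, a row counter, and an auxiliary bit;
- an *echo* $z\in\{0,1,3\}$ and a *growth bit* $g$.

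It also stores its five latest records, called its *log*, and its 27 latest echoes. At birth, the missing records are copies of the first one and the missing echoes are $0$. A live root additionally has a clock $\tau\in\mathbb Z_{64}$.

A live neighbor of a live node $v$ is *below*, *level with*, or *above* $v$ if its rank minus that of $v$ is $-1$, $0$, or $1$, respectively.

The following steps produce the states at time $t$ from those at time $t-1$. Earlier values are read from the stored copies.

**(i) Birth.** An idle non-root with a live neighbor of age $4$ becomes live. Its *predecessor* is such a neighbor whose state is least in a fixed order. Its rank is the predecessor's rank plus one. It takes $\beta,p$ from the predecessor's record of time $t-4$, sets $\alpha=c=z=\beta$ and $g=1$, and forms the record $(\beta,p,\beta,0)$.

**(ii) Update.** A live node sets $z$ to the largest echo of time $t-27$ among the neighbors above it, or to $0$ if there are none. It sets $g=1$ exactly when its new age is at most $5$ or some neighbor above it has $g=1$.

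A live root advances $\tau$ by one and forms the record $(\beta,\tau\bmod2,0,0)$. Here $\beta=f(\tau)$ if $\tau\notin\{0,32\}$, and otherwise $\beta$ is the root's new echo.

A live non-root reads the log of the neighbors below it. It takes $\beta,p,r$ from their record of time $t-4$, and $w$ from their record of time $t-5$. It then proceeds as follows.

- If $r$ and its own $c$ are both even, the row and the column both tick.
- Otherwise, only the row ticks if $w=1$, and only the column ticks if $w=0$. In either case $w$ is then flipped.

A row tick adds one to $r$, and a column tick adds one to $c$. The new record is $(\beta,p,r,w)$.

**(iii) Death.** A live node becomes dying, instead of performing Step (ii), if any of these conditions holds:

- **(a)** A neighbor is dying, or the node has age at least $5$ and a neighbor is idle.
- **(b)** A live neighbor's rank differs from its own by $2$, or a level neighbor has a different log.
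- **(c)** It is a non-root with no neighbor below it, or with two below it whose logs differ.
- **(d)** It is a non-root whose update would leave its $p$ unchanged or would violate (S1)–(S3). In (S3), $p$ and the rank supply the parities of $y$ and $x$.
- **(e)** It is the root, and either it has a neighbor below it or its update would give $\beta=0$.

A dying node becomes idle.

**(iv) Alternation.** The root treats one layer as *current*, and it counts, up to ten, its consecutive idle rounds in each layer. If that count is ten in the current layer, the root is born there, with rank $0$, $\tau=z=c=0$, $\alpha=g=1$, and record $(1,0,0,0)$.

If the root is live in the current layer with $g=0$, the other layer becomes current. If the root is live in that other layer, it becomes dying there in the same round.

**Remark 1.** A node outputs *lit* when it is live in at least one layer. Its entire state takes about 200 bits, whatever the graph.

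**Proposition 1.** *Algorithm $\mathcal F$ solves root detection and stabilizes within $O(D+1)$ rounds. More precisely, from any initial configuration, the following hold at all times $t\ge 5600(D+1)$.*

1. *If there is no root, every node is idle in both layers.*
2. *If there is a root, every node is live in at least one layer.*
3. *In each layer in which a node is live, its rank equals its distance from the root modulo $4$.*

The proof is given in Secs. A-I to A-III.

### 3.1 High-Level Understanding of $\mathcal F$

The live region grows from the root by one edge every five rounds. If the root is born at time $0$, a node at distance $x$ acts as column $x$ of a sheet, and at time $t$ it holds the crossing with row $t-4x$. Row labels thus travel outward unchanged, by one edge every four rounds.

Row $x$ catches up with the boundary of the live region at distance $x$ and time $5x$. Its label is reflected there, returns at 27 rounds per edge, and reaches the root at time $32x$. This is exactly when the root needs it, since $f(32x)=f(x)$.

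Death spreads five times as fast as growth, so a region with a detected error is soon extinguished. A region that survives for long must instead cover the whole graph. If it has no root, its ranks then wind around some closed walk of length at most $2D+1$. This gives the row labels a period of length $O(D)$, which no sufficiently large sheet permits.

A layer with a root eventually runs out of echoes. The root therefore rebuilds the two layers in turn, and discards one only after the other is complete.

### 3.2 A Note on Deciding $d$-Separation

Each unit now receives as input its membership in $\mathbf A$, $\mathbf B$, and $\mathbf C$. The verdict is *dependent* when some unit of $\mathbf B$ is lit, and *independent* otherwise. A lit unit of $\mathbf B$ plays the part of a clash in $\mathcal D^\ast$.

Let $l$ be the length of the longest directed path in $G$, and let $D'$ be the largest diameter of a component of $G'$.

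**Proposition 2.** *In each of the following cases, a fixed finite automaton decides $d$-separation from any initial configuration.*

1. *If $\mathbf A$ is a single node and $\mathbf B,\mathbf C$ are arbitrary, it stabilizes within $O(l+D'+1)$ rounds.*
2. *If all three sets are arbitrary, $G$ is connected, and one unit is permanently designated, it stabilizes within $O(l+D'+D_G+1)$ rounds. Here $D_G$ is the undirected diameter of $G$.*

The proof is in Sec. A-IV. A designated unit is also used in the alternative initialization of $\mathcal D^\ast$ (Nobandegani & Psaromiligkos, 2018, Sec. C-VII).

## 4 $\mathcal F$ in Action: A Case Study

Consider the DAG with edges

$$\mathbf a\to\mathbf c_0\leftarrow\mathbf x,\qquad \mathbf x\to\mathbf c_1\leftarrow\mathbf b,\qquad \mathbf x\to\mathbf c_2\leftarrow\mathbf b .$$

First ask whether $\mathbf a$ and $\mathbf b$ are independent given $\{\mathbf c_0,\mathbf c_1,\mathbf c_2\}$. The pruned graph is connected, with root $\mathbf a$ and $e=4$. After stabilization, count time from a birth of $\mathbf a$.

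Node $\mathbf b$ is born at time 20, and the root's growth bit falls to $0$ at time 30. The root ends the other layer at time 31 and restarts it at time 42. Meanwhile, echoes supply $f(32)$ and $f(64)$ to the first layer, which the root ends at time 73. By then the other layer has reached $\mathbf b$, so $\mathbf b$ stays lit.

Now withdraw the observation of $\mathbf c_0$. The cycle $\mathbf x,\mathbf c_1,\mathbf b,\mathbf c_2$ becomes a component without a root. Suppose that noise also gives its nodes the ranks $0,1,2,3$, so that each has a neighbor below it. A row label then returns to its starting point every 16 rounds. If the cycle stayed live, unrolling it would produce arbitrarily large sheets whose row labels have period 16. Lemma A.1 excludes this, and the cycle goes dark.

## 5 Technical Discussion

The closest earlier result is that of Blin, Petit, and Tixeuil (2025). They gave the first deterministic self-stabilizing breadth-first construction with constant memory per node in synchronous rooted networks. It uses only 36 states, assumes that the root exists, and stabilizes in $O(2^{e})$ rounds. Proposition 1 lowers the time to $O(e+1)$ and removes the assumption, at the price of a larger constant state set. We share with their algorithm the use of modular ranks and of a flooded error signal.

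Other ways of detecting a missing root use more memory. Devismes, Ilcinkas, and Johnen (2017) store distances. Blin, Gay, and Ziccardi (2026) use traveling counters as part of a randomized leader election in our communication model. They need $O(\log\log n)$ bits per node, an estimate of $\log n$, and time polynomial in the number $n$ of nodes. They also use cleaning that travels faster than the structure being cleaned, as we do.

Itkis and Levin (1994, 2006) use aperiodic sequences to expose cycles, and that idea is theirs. Their protocols take polynomial time and tolerate asynchrony, which $\mathcal F$ does not. However, they need memory on each edge or pointers to neighbors, so a node's storage grows with its degree.

The halving argument of Lemma A.1 follows the method of Robinson's (1971) aperiodic tilings. Generating sequences by bouncing signals goes back at least to Fischer (1965). The new step is to combine a stream that is never altered in transit with a check that excludes period $k$ within $O(k)$ rounds. Because the stream is unaltered, it can be compared along closed walks that go both up and down in rank. This is why the bound depends on the diameter, even when the cycles of support are much longer.

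**Proposition 3.** *The following hold for deterministic self-stabilizing root detection.*

1. *On every connected graph with $D\ge1$, and for every input, stabilization takes at least $D/2$ rounds. This holds even with identifiers, unbounded memory, and knowledge of the graph.*
2. *Let an algorithm in the model of Sec. 2 be correct on all graphs. If an execution on an $n$-node path rooted at one end has eventual period $P$, then $n\le |Q|^{2P}+1$.*

The proof is in Sec. A-V. Statement (2) is a pumping argument related to the memory bounds for silent algorithms of Dolev, Gouda, and Schneider (1999). It shows that some form of the ongoing activity in $\mathcal F$ is unavoidable.

## 6 General Discussion

Proposition 2 shows that units of fixed complexity can judge independence without outside help to reset them. A burst of corrupted messages, a change of query, and a revision of the causal model all leave the network in some configuration, and it recovers from each in the same way. Sufficiently rare recurring faults are covered too. Suppose each of $n$ units updates wrongly with probability at most $\varepsilon$ per round, and the stabilization time is $T$. By a union bound, the verdict at any given time $t\ge T$ is correct with probability at least $1-\varepsilon nT$.

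We do not suggest that neurons compute the paperfolding sequence. The lesson for process-level modeling is Proposition 3(2), which applies to every algorithm in the model. Identical finite-state units that carry activation over arbitrary distances, and always withdraw it when its source is gone, cannot represent it by a steady state or by a rhythm of bounded period.

Several questions remain. Unlike $\mathcal D^\ast$, our algorithm needs synchronous rounds, and its time on dependent queries is not bounded by the size of a minimal refutation-module. We have not handled arbitrary $\mathbf A$ and $\mathbf B$ together without a designated unit. Nor have we handled faults that recur at a constant rate in arbitrarily large networks.

## Appendix A

### A-I Two Lemmas on Sheets

**Lemma A.1.** *Let $k\ge1$. In a sheet with at least $6k-2$ rows and at least $6k-2$ columns, there are rows $y$ and $y+k$ with different labels.*

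**Proof.** Suppose that the row labels have period $k$. We use induction on $k$.

By (S3), the counter of an odd column increases at every row. By (S1), it equals $\beta(y)$ at every odd row $y$. After shifting the row numbers by $0$ or $2$, we may therefore assume that $\beta(y)\equiv y\pmod 4$ for odd $y$. In the same way, assume that $\alpha(x)\equiv x\pmod4$ for odd $x$. It follows that

$$r(x,y)\equiv x\ \text{ on every odd row},\qquad c(x,y)\equiv y\ \text{ on every odd column}.$$

If $k$ is odd, choose odd rows $y$ and $y+2k$, which exist because $6k-2\ge2k+2$. Their labels differ, a contradiction.

Now let $k$ be even. Where an even column meets an odd row, the row ticks and $r$ is even. By (S1), the column does not tick there. Symmetrically, an even row never ticks at an odd column.

Delete the first and last rows, the first and last columns, and all odd rows and columns. Halve the remaining coordinates. The counters still increase exactly at ticks, and (S1) and (S2) are inherited.

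To check (S3), take a retained crossing $(x,y)$ with $x\equiv2\pmod4$, in the old coordinates. At $(x,y\pm1)$ only the row ticks, and $r=2$. By (S2),

$$2c(x,y\pm1)+1\equiv y\pm1\pmod4 .$$

Hence $c(x,y+1)\ne c(x,y-1)$. The column does not tick at $(x,y+1)$, so it ticks at $(x,y)$. The argument for rows is symmetric.

We have obtained a sheet with at least $3k-2$ rows and columns whose row labels have period $k/2$. This contradicts the induction hypothesis. ∎

For $1\le x\le y$, define the *standard values*

$$\alpha=f(x),\quad \beta=f(y),\quad p=y\bmod2,\quad r=\Big\lfloor \frac{x}{2^{\nu(y)}}\Big\rfloor\bmod4,\quad c=\Big\lfloor \frac{y}{2^{\nu(x)}}\Big\rfloor\bmod4 .$$

Put $w=\lfloor x/2^{\nu(y-x)}\rfloor\bmod2$ if $x<y$, and $w=0$ if $x=y$. At $x=0$ and $y\ge1$, the standard record is $(f(y),y\bmod2,0,0)$.

**Lemma A.2.** *Given the standard record at $(x-1,x)$, Step (i) produces the standard values at $(x,x)$. For $1\le x<y$, given the standard values at $(x-1,y)$, $(x-1,y-1)$, and $(x,y-1)$, Step (ii) produces those at $(x,y)$ and satisfies (S1)–(S3).*

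**Proof.** At $(x,x)$ we have $\alpha=\beta=r=c=f(x)$, which gives the first claim.

For the second, put $i=\nu(x)$, $j=\nu(y)$, and $m=\nu(y-x)$. Two of these numbers are equal and the third is larger. The standard $r$ increases at $(x,y)$ exactly when $i\ge j$. The standard $c$ increases exactly when $j\ge i$, and the standard $w$ flips exactly when $i\ge m$. This gives three cases.

| Case | Incoming values | Standard change |
|---|---|---|
| $i=j<m$ | $r$ and $c$ even | both tick, $w$ is kept |
| $j=m<i$ | $r$ odd, $w=1$ | only the row ticks, $w$ flips |
| $i=m<j$ | $c$ odd, $w=0$ | only the column ticks, $w$ flips |

In each case Step (ii) makes the standard change.

If $i=j$, the new counters are $r=f(x)$ and $c=f(y)$, which is (S1). If $i>j$, the new $r$ is even, and it equals $2$ only when $i=j+1$. In that case $y/2^j=2\lfloor y/2^i\rfloor+1$, so $\beta=2c+1$. This and its mirror image give (S2). Finally, odd $y$ gives $j=0\le i$, and odd $x$ gives $i=0\le j$, which is (S3). ∎

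### A-II Every Life Is Short

Fix a layer. A *life* of a node is a maximal interval $[b,d)$ during which it is live. If $d$ is finite, the node is dying at time $d$ and idle at time $d+1$. Put $E=D+1$ and $T=1400E$.

**Lemma A.3.** *If $u$ is live throughout $[t_1,t_2]$, then every node at distance $j$ from $u$ is live throughout $[t_1+5j,\,t_2-j]$.*

**Proof.** From time $t_1+5$ on, $u$ has age at least $5$. By condition (a), its neighbors must be live throughout $[t_1+5,t_2-1]$. Repeat this along a shortest path. ∎

**Lemma A.4.** *Every life lasts at most $T$ rounds, whether or not there is a root.*

**Proof.** Put $M=48E$ and $W=27M+31$. Since $W+6D<T$, a longer life would, by Lemma A.3, make all nodes live throughout an interval of length $W$. Shift time so that this interval is $[0,W]$. During it, ranks are constant, no node dies, and stored values that refer to times in the interval are accurate.

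*Step 1: row labels are transported unchanged.* For adjacent $u,v$, let $\sigma(u,v)$ be the rank of $v$ minus that of $u$. By (b), we may regard it as an integer in $\{-1,0,1\}$. For $5\le t\le W-5$,

$$\beta_v(t)=\beta_u\big(t-4\sigma(u,v)\big).\tag{1}$$

If $\sigma=0$, this follows from (b). If $\sigma=1$, then $v$ is a non-root by (e), and the equation follows from Step (ii) and (c). The case $\sigma=-1$ is the same with $u$ and $v$ exchanged.

*Step 2: there is no long rising walk.* Call a walk *rising* if $\sigma=1$ at each step. Nodes may repeat. Suppose that $v_0,\dots,v_M$ is a rising walk.

Follow its first $D+1$ steps, and return to $v_0$ by a shortest path. This closed walk has length at most $2D+1$, and the sum $\kappa$ of $\sigma$ along it satisfies $1\le\kappa\le2D+1$. Put $k=4\kappa<8E$. Applying (1) around the closed walk shows that $\beta_{v_0}$ has period $k$ on $[50E,98E)$. All times used lie within $8E$ of that interval, so (1) applies.

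For $1\le x\le M$ and $50E\le y<98E$, assign to crossing $(x,y)$ the values and ticks of $v_x$ at time $y+4x$. These times are below $290E<W$. Each such $v_x$ is a non-root with $v_{x-1}$ below it.

By Step (ii), $\beta$ and $p$ are constant along rows, $\alpha$ is constant along columns, and the counters increase exactly at ticks. By (d), $p$ alternates from row to row. The parity of the rank alternates from column to column. Shift the coordinates so that their parities agree with these. Then (d) gives (S1)–(S3).

We have a sheet with $M\ge6k$ rows and columns whose row labels have period $k$. This contradicts Lemma A.1.

*Step 3: such a walk must exist.* If there is no root, every node has a neighbor below it by (c). Descending $M$ times and reversing the result gives a rising walk of length $M$.

If there is a root, its clock is divisible by $32$ at some time $t\in[27M,W]$. By (e), its echo at that time is nonzero. No node is born during $[1,W]$. Hence a nonzero echo at a time $t'\in[27,W]$ comes from a neighbor above whose echo at time $t'-27$ is nonzero. Tracing the root's echo back $M$ times gives a rising walk of length $M$.

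Both cases contradict Step 2. ∎

### A-III Proof of Proposition 1

A life begun by Step (i) *descends* from the life of its predecessor. Following predecessors backward, we reach a *founding* life. This is either a life in progress at time $0$ or a life of the root begun by Step (iv). A founding life together with its descendants is a *generation*. Each dying state after time $0$ is counted with the life that it ends.

Consider a life at depth $\ell$ of descent from a founding life $[b,d)$. By (a), a life ends at most one round after that of its predecessor. So this life ends by time $d+\ell$.

If $b\ge1$, the life begins at time $b+5\ell$, and therefore

$$4\ell\le d-b-1.\tag{2}$$

If $b=0$, it begins no earlier than $5\ell-4$, so $4\ell\le d+3$. In both cases, Lemma A.4 shows that the generation has vanished by time $b+2T$.

Without a root, all generations are founded at time $0$. This proves Statement (1). Assume from now on that there is a root.

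**Lemma A.5.** *Let $[b,d)$ be a life of the root with $b\ge1$. From time $d+3\delta+6$ on, its generation has no live or dying member at distance $\delta$ from the root.*

**Proof.** Take a member at distance $\delta$ and depth $\ell$. It suffices to show that $\ell\le3\delta+5$. Put $i=\lfloor(d-b-1)/6\rfloor$.

For $j\le\min(i,\ell)$, the node at depth $j$ in its line of descent is at distance exactly $j$ from the root. Indeed, if its distance were $j'<j$, Lemma A.3 would make it live throughout $[b+5j',\,d-1-j']$. Since $6j\le d-b-1$, this interval contains $b+5j-1$. But the node is idle at that time, because it is born at $b+5j$.

If $\ell\le i$, we get $\delta=\ell$. Otherwise $\delta\ge i-(\ell-i)$, while (2) gives $4\ell\le6i+5$. Thus $3\delta\ge6i-3\ell\ge\ell-5$. ∎

**Lemma A.6.** *Suppose the root is born at a time $b>2T$. The following hold at time $b+t$ for $0\le t<32(e+1)$, as long as Step (iv) has not ended this life.*

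1. *Every node at distance $x\le t/5$ has been live since time $b+5x$ and has rank $x\bmod4$. If $t\ge1$, it holds the standard values at $(x,t-4x)$.*
2. *The root has $g=1$ exactly when $t<6(e+1)$.*

**Proof.** The generations founded at time $0$ have vanished. Every earlier life of the root in this layer ended at some time $d\le b-10$. By Lemma A.5, older generations are absent from distance $\delta\ge1$ from time $b+3\delta-4$ on, and hence from time $b+5\delta-6$ on.

The new generation cannot reach distance $x$ before time $b+5x$. It follows that a node at distance $x\ge1$ is idle throughout $[b+5x-6,\,b+5x-1]$. It also follows that, for every $x\ge0$, no neighbor of a node at distance $x$ belongs to an older generation from time $b+5x-1$ on.

Measure time from $b$, and prove (1) by induction on $t$.

*Non-roots.* At time $5x-1$, the non-idle neighbors of a node at distance $x$ are exactly those at distance $x-1$, and they have age $4$. The node is therefore born at time $5x$ with the correct rank. At a later time $t$, with $y=t-4x$, it reads the records at $(x-1,y)$ and $(x-1,y-1)$. Lemma A.2 gives the claimed values at birth and afterward, and shows that (d) does not apply.

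*Conditions (a)–(c).* Nodes at equal distance have equal logs. Every non-root has a neighbor below it, and the root has none. All neighbors of a node are live by the time it has age $5$. So none of these conditions applies.

*The root.* A node born at distance $x$ emits the echo $f(x)$ at time $5x$. Along every shortest path to the root, this echo is at distance $x'$ at time $32x-27x'$. There are no other nonzero echoes, and echoes from different distances never meet. Thus the root receives $f(x)=f(32x)$ at time $32x$, for each $1\le x\le e$. At times not divisible by $32$, its clock supplies $f(t)$. So its record is standard, and (e) does not apply before time $32(e+1)$. This proves (1).

For (2), the nodes at distance $x$ have age at most $5$ during $[5x,5x+5]$. They therefore set the root's growth bit during $[6x,6x+5]$. The union of these intervals over $0\le x\le e$ is $[0,6e+5]$. ∎

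**Proof of Statement (2).** The root is born in some layer at a time $b\in(2T,3T+12]$. Indeed, if it has no birth in $(2T,3T+1]$, Lemma A.4 shows that it is live in neither layer at time $3T+1$. Step (iv) then gives a birth within 11 rounds.

The layer of this birth remains current until the root's growth bit is $0$. By Lemma A.6, all nodes are live in it from time $b+5e$, and the other layer becomes current at time $b+6(e+1)+1$. The root is born in that other layer at a time $b'\le b+6(e+1)+12$, and Lemma A.6 applies to this birth too.

Step (iv) ends the first life at time

$$b'+6(e+1)+1\ \le\ b+12(e+1)+13\ <\ b+32(e+1).$$

So the first layer stays entirely live until that time. The second has by then been entirely live since time $b'+5e$. Repeating the argument with $b'$ in place of $b$, we find that every node is lit at all times from $b+5e\le4T$ on.

**Proof of Statement (3).** The generations founded by time $2T$ have vanished by time $4T=5600(D+1)$. In every later generation, Lemma A.6 gives each node its correct rank. All its members have age $6$ before Step (iv) ends the root's life, so it has no further births. ∎

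### A-IV Proof of Proposition 2

Each unit copies its input into its state and keeps an *ancestor bit*. In every round, it sets this bit to $1$ exactly when it belongs to $\mathbf A\cup\mathbf B\cup\mathbf C$ or has a child whose bit is $1$. By induction from the sinks, all these bits are correct from time $l+1$ on. From then on, each unit can read the set of states of its neighbors in $G'$.

**Proof of Statement (1).** Run $\mathcal F$ on $G'$, with the node of $\mathbf A$ as root. Apply Proposition 1 to each component, starting at time $l+1$. After $O(D'+1)$ further rounds, the lit units of $G'$ are exactly those in the component of $\mathbf A$. The criterion of Sec. 2 finishes the proof.

**Proof of Statement (2).** Run $\mathcal F$ on the undirected version of $G$, with the designated unit $s$ as root. After $O(l+D_G+1)$ rounds, the ranks and ancestor bits are permanently correct. Call this time $0$. Let $h(v)$ be the distance from $s$ to $v$, and let $e=\max_v h(v)$.

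Give each unit four more bits, called *phase*, *green*, *output*, and *report*. The unit is now lit when its output bit is $1$. An *event* is a change in a unit's phase or green bit. The rules are these.

- A unit other than $s$ takes the largest phase among the neighbors below it. Unit $s$ flips its phase if its last two reports, which it stores, were both $0$.
- A unit whose phase changes copies green to output and clears green. Otherwise, it turns green if it belongs to $\mathbf A$ or has a green $G'$-neighbor of the same phase.
- A unit reports $1$ exactly when it has an event in this round or a neighbor above it reported $1$ in the previous round.

An event at $v$ at time $t$ makes $s$ report $1$ at its *arrival time* $t+h(v)$. After time $e$, all such reports at $s$ arise in this way.

*Flips are frequent.* While $s$ does not flip, phases agree within $e$ rounds, green stops spreading within $D'+1$ more, and reports cease within $e+1$ more. So a flip occurs in every interval of $2e+D'+5$ rounds.

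*Flips are not premature.* Every event at a time $t\ge2$, other than a flip, is preceded at time $t-1$ by an event at the same unit or a neighbor. Otherwise the unit would repeat its previous update. The arrival time of this earlier event is smaller by $0$, $1$, or $2$.

Suppose that $s$ flips at a time $t\ge e+3$ and that some event occurs at time $t-1$. That event arrives at time $t-1$ or later. Trace it back to a flip or to an event at time $1$, either of which arrives by time $t-1$. Some event in this chain must arrive at time $t-2$ or $t-1$, contradicting the rule for flipping.

Thus there is no event at time $t-1$. At that time all phases agree, and the green units of $G'$ include $\mathbf A$ and are closed under adjacency in $G'$.

*Outputs become correct.* After such a flip, the new phase clears every green bit as it spreads. Among units with the new phase, green can arise only from $\mathbf A$ along edges of $G'$. Just before the next flip, the green set is therefore exactly the union of the components of $G'$ that meet $\mathbf A$. That flip and every later one copy this set to the outputs. This takes $O(e+D'+1)$ rounds in all. ∎

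### A-V Proof of Proposition 3

**Proof of Statement (1).** Let $u$ be the root, or any node if there is no root. Choose $v$ at distance at least $D/2$ from $u$. Start from a configuration reached after stabilization with the opposite input at $u$. The output of $v$ is wrong, and it stays wrong until information from $u$ reaches it.

**Proof of Statement (2).** Number the nodes $0,\dots,n-1$, starting from the root. Let $\omega_i\in Q^P$ list the states of node $i$ over one common period after stabilization. If $n-1>|Q|^{2P}$, there are $i<j\le n-2$ with $(\omega_i,\omega_{i+1})=(\omega_j,\omega_{j+1})$.

Arrange three copies of the block $\omega_{i+1},\dots,\omega_j$ around a cycle with no root. Each node has the same input and sees the same states as its counterpart on the path. These sequences therefore form a periodic execution in which every node stays lit, contradicting correctness. ∎
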